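\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newcommand{\myparagraph}[1]{\vspace{2mm}\noindent\textbf{#1}}
\newcommand{\vect}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Recovery Thresholds in the Spiked Matrix-Tensor Model\\ via Monotone Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the main theorem of Tabanelli, Mergny, Zdeborov\'a and Krzakala, which describes the three phases of state evolution for a spiked matrix and a spiked tensor with a common factor. The original argument relies on a formula for the limiting free energy and on the principle that its minimizers are stable. Ours needs neither. Both thresholds come from one planar map that is affine in reciprocal coordinates. The stable informative fixed point comes from a sign change of one rational function, because state evolution preserves order. The same argument proves the maximum likelihood version of the theorem.
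\end{abstract}

\section{Introduction}

A low-rank tensor that is hard to estimate alone can become easy once one of its factors is also seen through a matrix. Tabanelli, Mergny, Zdeborov\'a and Krzakala \cite{TMZK} exhibited this staircase effect in the state evolution (SE) of Bayesian Approximate Message Passing (Bayes-AMP). Their main theorem \cite[Theorem~3.1]{TMZK} locates the parameters at which SE has a stable fixed point that recovers nothing, the matrix only, or both signals. That theorem concerns an explicit rational map in four variables, and we prove it from the map alone.

\myparagraph{The matrix-tensor model ---} Four independent standard Gaussian vectors $\vect u^\star,\vect v^\star,\vect x^\star,\vect y^\star$, of dimensions $N_1,\dots,N_4$, are observed through
\begin{equation}
\vect Y_m=\frac{\vect u^\star\otimes\vect v^\star}{\sqrt{N_1}}+\sqrt{\Delta_m}\,\vect Z,\qquad
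\underline{\vect Y}_t=\frac{\vect u^\star\otimes\vect x^\star\otimes\vect y^\star}{N_1}+\sqrt{\Delta_t}\,\underline{\vect Z}.
\end{equation}
The noise entries are independent standard Gaussians, and $N_k/N_1\to\alpha_k$. State evolution is the deterministic recursion for the limiting overlaps $q_1,\dots,q_4$ between the AMP estimates and these four vectors.

\myparagraph{Main results ---}
\begin{enumerate}[label=\roman*),leftmargin=2em,itemsep=1mm]
\item We prove the Bayesian phase diagram in about a page (Theorem~\ref{th:bayes}). Fixed points with a zero entry are read from one planar lemma. The same lemma places all other fixed points on an increasing curve. Two points of this curve, on either side of a sign change, are the corners of a box whose orbits are squeezed onto a single point.
\item Squaring the overlaps carries the proof over to the maximum likelihood phase diagram \cite[Theorem~4.1]{TMZK}; see Theorem~\ref{th:ml}.
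\item As a complement that the proofs do not use, App.~\ref{app:linear} shows that the informative Bayesian fixed point passes the strict Jacobian test for almost all parameters, but not for all. So that test alone could not prove the theorem.
\end{enumerate}

\myparagraph{Related works ---}

\textbf{The original proof} \cite{TMZK} is the only earlier one we know. It solves a quadratic system (App.~C there), linearizes SE (App.~D), and adapts a formula for the free energy from \cite{BMM,SM} (App.~E). The informative fixed point is then taken to be a global minimizer of the free energy potential. The stability of such a minimizer under the iteration is asserted without proof. The printed potential also needs a change of sign, since it tends to $-\infty$ as any $q_k\to1$, and no potential is given for maximum likelihood. We keep the linearization at the two boundary fixed points, but merge it with the quadratic system into a single affine calculation. The main saving is that the free energy and the stability principle disappear. The curve that replaces them already appears in \cite[App.~F]{TMZK}, where it is used to compute fixed points numerically.

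\textbf{Monotone dynamics} supplies our method. Iterating from a subsolution and a supersolution is classical \cite{Amann}, and Dancer and Hess \cite{DH} give general existence results for stable fixed points of order-preserving maps. Angeli and Sontag \cite{AS} decide the stability of a positive feedback loop, in continuous time, by freezing one variable and examining the scalar response. Passing to reciprocals is the usual way to solve the Beverton--Holt recursion. We borrow these ideas but invoke none of the theorems.

\textbf{State evolution} has been analyzed through monotonicity before, for instance in tensor PCA \cite{MR}, multi-view matrix models \cite{RR} and multi-index models \cite{Troiani}. Proving that SE tracks AMP is a separate problem; see \cite{Cheng} for asymmetric tensors. It plays no part in the two theorems proved here. Neither does the spectral result \cite[Theorem~5.1]{TMZK}, which we do not revisit.

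\section{Definitions}

\myparagraph{Notations ---} Overlaps lie in $\R_+^4=[0,\infty)^4$, and neighborhoods are relative to this set. Inequalities between vectors are entrywise, $[\vect a,\vect b]:=\{\vect q:\vect a\le\vect q\le\vect b\}$, and $\vect e_1:=(1,0,0,0)$. All the parameters $\vect\theta:=(\Delta_m,\Delta_t,\alpha_2,\alpha_3,\alpha_4)$ are positive.

\myparagraph{State Evolution ---} Let $f(x):=x/(1+x)$. The Bayes SE is the iteration $\vect q^{n+1}=\vect F(\vect q^n)$, where\footnote{The arguments of $f$ are those written out in \cite[App.~D]{TMZK}. The compact formula in Section~2 of that paper omits the aspect ratios.}
\begin{equation}\label{eq:se}
\vect F(\vect q):=\left(
f\Big(\frac{\alpha_2}{\Delta_m}q_2+\frac{\alpha_3\alpha_4}{\Delta_t}q_3q_4\Big),\;
f\Big(\frac{q_1}{\Delta_m}\Big),\;
f\Big(\frac{\alpha_4}{\Delta_t}q_1q_4\Big),\;
f\Big(\frac{\alpha_3}{\Delta_t}q_1q_3\Big)\right).
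\end{equation}
This map takes values in $[0,1)^4$. Since $f$ is increasing, it \emph{preserves order}: $\vect q\le\vect q'$ implies $\vect F(\vect q)\le\vect F(\vect q')$.

\begin{definition}
A fixed point $\vect p$ is
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item \emph{stable} if, for every neighborhood $U$ of $\vect p$, all orbits starting close enough to $\vect p$ stay in $U$ and converge to $\vect p$;
\item \emph{unstable} if there is a neighborhood of $\vect p$ that is left by orbits starting arbitrarily close to $\vect p$;
\item \emph{linearly stable} if all eigenvalues of the Jacobian at $\vect p$ have modulus less than $1$.
\end{itemize}
\end{definition}
\noindent A linearly stable fixed point is stable, because near it the map is a contraction in a suitable norm.

\section{The Bayesian phase diagram: Two pairs and a curve}

The tensor threshold and the three regions of \cite{TMZK} are
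\begin{gather}
\delta_c:=\sqrt{\alpha_3\alpha_4}\;\frac{\alpha_2-\Delta_m^2}{\alpha_2+\Delta_m},\label{eq:delta}\\
\cR_0:=\{\Delta_m>\sqrt{\alpha_2}\},\qquad
\cR_m:=\{\Delta_m<\sqrt{\alpha_2},\ \Delta_t>\delta_c\},\qquad
\cR_t:=\{\Delta_t<\delta_c\}.\label{eq:regions}
\end{gather}
In $\cR_t$ we have $\delta_c>0$, and hence $\Delta_m<\sqrt{\alpha_2}$.

\begin{theorem}[{\cite[Theorem~3.1]{TMZK}}]\label{th:bayes}
The Bayes SE has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item The fixed point $\vect 0$ is linearly stable if and only if $\vect\theta\in\cR_0$. It is unstable if $\vect\theta\in\cR_m\cup\cR_t$.
\item A fixed point $\vect q_m=(q_{m,1},q_{m,2},0,0)$ with $q_{m,1},q_{m,2}\neq0$ exists if and only if $\Delta_m<\sqrt{\alpha_2}$. It is then unique, and
\begin{equation}\label{eq:qm}
q_{m,1}=\frac{\alpha_2-\Delta_m^2}{\alpha_2+\Delta_m},\qquad
q_{m,2}=\frac{\alpha_2-\Delta_m^2}{\alpha_2(1+\Delta_m)}.
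\end{equation}
It is linearly stable if and only if $\vect\theta\in\cR_m$. It is unstable if $\vect\theta\in\cR_t$.
\item If $\vect\theta\in\cR_t$, there is a stable fixed point $\vect q_t$ with four positive entries, and every fixed point with a zero entry is unstable.
\end{enumerate}
\end{theorem}

The statement in \cite{TMZK} treats the three open regions as a partition of parameter space. On their union, (i) and (ii) give its equivalences for either meaning of ``stable''. Its existence condition $\vect\theta\notin\cR_0$ has to be read without the surface $\Delta_m=\sqrt{\alpha_2}$, where \eqref{eq:qm} vanishes.

We use one lemma, on the \emph{pair map} $P_{a,b}(x,y):=(f(ay),f(bx))$ of $\R_+^2$.

\begin{lemma}\label{lem:pair}
Let $a,b\ge0$. The map $P_{a,b}$ has a nonzero fixed point if and only if $ab>1$. This point is unique, and equals
\begin{equation}\label{eq:pair}
\left(\frac{1-1/(ab)}{1+1/a},\ \frac{1-1/(ab)}{1+1/b}\right).
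\end{equation}
The Jacobian has eigenvalues $\pm1/\sqrt{ab}$ at this point, and $\pm\sqrt{ab}$ at the origin.
\end{lemma}

\begin{proof}
At the origin the linear part is $(x,y)\mapsto(ay,bx)$. A nonzero fixed point requires $a,b,x,y>0$. In the coordinates $(X,Y)=(1/x,1/y)$ the map is affine:
\[
(X,Y)\mapsto(1+Y/a,\ 1+X/b).
\]
Its eigenvalues are $\pm1/\sqrt{ab}$. Its fixed point equations reduce to $(1-\frac1{ab})X=1+\frac1a$ and $(1-\frac1{ab})Y=1+\frac1b$, which have a positive solution exactly when $ab>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bayes}]
The map \eqref{eq:se} contains two pair maps. Apart from the nonnegative term in $q_3q_4$, the \emph{matrix pair} $(q_1,q_2)$ is updated with $(a,b)=(\alpha_2,1)/\Delta_m$. The \emph{tensor pair} $(q_3,q_4)$ is updated with $(a,b)=(\alpha_4,\alpha_3)\,q_1/\Delta_t$.

\medskip\noindent\underline{Step 1: fixed points with a zero entry.}
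At a fixed point, $q_2=0$ forces $q_1=0$, and the vanishing of any of $q_1,q_3,q_4$ forces $q_3=q_4=0$. So the fixed points with a zero entry are those of the matrix pair, padded with zeros. By Lemma~\ref{lem:pair} they are $\vect0$ and, exactly when $\Delta_m<\sqrt{\alpha_2}$, the point $\vect q_m$ of \eqref{eq:qm}.

Where $q_3=q_4=0$, the Jacobian of \eqref{eq:se} is block diagonal, with one block for each pair. The lemma gives its eigenvalues:
\begin{equation}\label{eq:spec}
\pm\frac{\sqrt{\alpha_2}}{\Delta_m},\ 0,\ 0\quad\text{at }\vect0,
\qquad\qquad
\pm\frac{\Delta_m}{\sqrt{\alpha_2}},\ \pm\frac{\delta_c}{\Delta_t}\quad\text{at }\vect q_m.
\end{equation}
This proves both criteria for linear stability. In each case where instability is claimed, a pair $(q_k,q_l)$ vanishes at the fixed point and has eigenvalues $\pm\lambda$ with $\lambda>1$. Since $f(x)\sim x$ at $0$, we have
\[
F_k(\vect q)F_l(\vect q)\ge(\lambda^2-o(1))\,q_kq_l
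\]
as $\vect q$ tends to the fixed point. A positive product $q_kq_l$ thus grows geometrically until the orbit leaves a fixed small neighborhood. This proves (i), (ii) and the second half of (iii).

\medskip\noindent\underline{Step 2: a sign change along a curve.}
Let $\vect\theta\in\cR_t$, which means that $q_{m,1}>c:=\Delta_t/\sqrt{\alpha_3\alpha_4}$. Freeze $q_1=s$, so that the tensor pair has $ab=s^2/c^2$. By Lemma~\ref{lem:pair}, the last three fixed point equations have a positive solution exactly when $s>c$, and the resulting vector is
\begin{equation}\label{eq:curve}
\vect\gamma(s):=\left(s,\ \frac{s}{\Delta_m+s},\ \frac{1-c^2/s^2}{1+\Delta_t/(\alpha_4s)},\ \frac{1-c^2/s^2}{1+\Delta_t/(\alpha_3s)}\right).
\end{equation}
Each entry of $\vect\gamma$ is strictly increasing. By construction, $\vect F$ moves only the first entry:
\begin{equation}\label{eq:key}
\vect F(\vect\gamma(s))=\vect\gamma(s)+h(s)\,\vect e_1,\qquad h(s):=F_1(\vect\gamma(s))-s.
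\end{equation}
The positive fixed points are therefore the points $\vect\gamma(s)$ with $s>c$ and $h(s)=0$.

The vector $\vect\gamma(q_{m,1})$ has the same first two entries as $\vect q_m$, and its last two are positive. Hence $h(q_{m,1})>0$. Also $h(1)<0$, because $f<1$. The function $h$ is rational and continuous on $[q_{m,1},1]$, so it has finitely many zeros there. At one of them, $s_*$, it passes from positive to negative. Set $\vect q_t:=\vect\gamma(s_*)$.

\medskip\noindent\underline{Step 3: squeezing.}
For any small enough $\varepsilon>0$, put $\vect q^\pm:=\vect\gamma(s_*\pm\varepsilon)$. The box $[\vect q^-,\vect q^+]$ is a neighborhood of $\vect q_t$, and by Step~2 it contains no other fixed point. By \eqref{eq:key}, $\vect F(\vect q^-)\ge\vect q^-$ and $\vect F(\vect q^+)\le\vect q^+$. As $\vect F$ preserves order, the orbit of $\vect q^-$ increases, the orbit of $\vect q^+$ decreases, and every $\vect q$ in the box satisfies
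\[
\vect q^-\le\vect F^n(\vect q^-)\le\vect F^n(\vect q)\le\vect F^n(\vect q^+)\le\vect q^+\qquad\text{for all }n.
\]
The two monotone orbits converge to fixed points in the box, hence to $\vect q_t$. So every orbit starting in the box stays there and converges to $\vect q_t$. The boxes shrink to $\vect q_t$ as $\varepsilon\to0$, so $\vect q_t$ is stable.
\end{proof}

The staircase is visible in Step~2. The tensor pair can sustain a positive overlap once $q_1$ exceeds $c$, and the matrix alone brings $q_1$ to $q_{m,1}$. The threshold $\Delta_t=\delta_c$ is the equation $c=q_{m,1}$.

\section{The Maximum Likelihood phase diagram}

In ML-AMP the tensor loss carries a weight $1/\rho$, with $\rho>0$. Set
\[
D:=\frac{\alpha_2}{\Delta_m}+\frac{\alpha_3\alpha_4}{\rho^2\Delta_t},\qquad
\tilde\alpha_2:=\frac{\alpha_2^2}{\Delta_mD},\qquad
\kappa:=\frac{\alpha_3\alpha_4}{\rho\Delta_t\sqrt D},\qquad
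\tilde f(x):=\frac{x}{\sqrt{1+x^2}}.
\]
Each update in the SE of ML-AMP \cite{TMZK} has the form $g/\sqrt{d+g^2}=\tilde f(g/\sqrt d)$. Here $g$ is the corresponding argument of $f$ in \eqref{eq:se} with $\Delta_t$ replaced by $\rho\Delta_t$, and $d$ is that argument at $\vect q=(1,1,1,1)$ with $\Delta_t$ replaced by $\rho^2\Delta_t$. The SE map is thus
\begin{equation}\label{eq:ml}
\tilde{\vect F}(\vect q)=\left(
\tilde f\Big(\sqrt{\tfrac{\tilde\alpha_2}{\Delta_m}}\,q_2+\kappa q_3q_4\Big),\;
\tilde f\Big(\tfrac{q_1}{\sqrt{\Delta_m}}\Big),\;
\tilde f\Big(\sqrt{\tfrac{\alpha_4}{\Delta_t}}\,q_1q_4\Big),\;
\tilde f\Big(\sqrt{\tfrac{\alpha_3}{\Delta_t}}\,q_1q_3\Big)\right).
\end{equation}
Define $\tilde\delta_c,\tilde\cR_0,\tilde\cR_m,\tilde\cR_t$ by putting $\tilde\alpha_2$ in place of $\alpha_2$ in \eqref{eq:delta} and \eqref{eq:regions}. When $\Delta_m<\sqrt{\tilde\alpha_2}$, let $\tilde q_{m,1},\tilde q_{m,2}$ be the square roots of \eqref{eq:qm} after the same substitution.

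\begin{theorem}[{\cite[Theorem~4.1]{TMZK}}]\label{th:ml}
The map $\tilde{\vect F}$ satisfies (i)--(iii) of Theorem~\ref{th:bayes}, with regions $\tilde\cR_0,\tilde\cR_m,\tilde\cR_t$, existence condition $\Delta_m<\sqrt{\tilde\alpha_2}$, and matrix fixed point $\tilde{\vect q}_m=(\tilde q_{m,1},\tilde q_{m,2},0,0)$.
\end{theorem}

\begin{proof}
The pair map is now $(x,y)\mapsto(\tilde f(\sqrt a\,y),\tilde f(\sqrt b\,x))$. The matrix pair has $(a,b)=(\tilde\alpha_2,1)/\Delta_m$, and the tensor pair has $(a,b)=(\alpha_4,\alpha_3)\,q_1^2/\Delta_t$. Since $\tilde f(x)^2=f(x^2)$, squaring both coordinates turns this map into $P_{a,b}$. So it has a nonzero fixed point exactly when $ab>1$, namely the entrywise square root of \eqref{eq:pair}, with eigenvalues $\pm1/\sqrt{ab}$. At the origin its linear part is $(\sqrt a\,y,\sqrt b\,x)$, with eigenvalues $\pm(ab)^{1/4}$. As $\tilde f(x)\sim x$ at $0$, Step~1 applies with \eqref{eq:spec} replaced by
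\[
\pm\Big(\frac{\sqrt{\tilde\alpha_2}}{\Delta_m}\Big)^{1/2},\ 0,\ 0\quad\text{at }\vect0,
\qquad\qquad
\pm\frac{\Delta_m}{\sqrt{\tilde\alpha_2}},\ \pm\Big(\frac{\tilde\delta_c}{\Delta_t}\Big)^{1/2}\quad\text{at }\tilde{\vect q}_m.
\]

In Step~2, take the curve $\tilde\gamma_k(s):=\sqrt{\gamma_k(s^2)}$ for $s>\sqrt c$, whose entries are again strictly increasing. In $\tilde\cR_t$ we have $\tilde q_{m,1}>\sqrt c$. Identity \eqref{eq:key} holds with $\tilde h(s):=\tilde F_1(\tilde{\vect\gamma}(s))-s$. We have $\tilde h(\tilde q_{m,1})>0$ because $\kappa>0$, and $\tilde h(1)<0$ because $\tilde f<1$. The function $\tilde h$ is real analytic on $(\sqrt c,\infty)$, so it has finitely many zeros in $[\tilde q_{m,1},1]$, and at one of them it passes from positive to negative. Step~3 is unchanged, since $\tilde{\vect F}$ is continuous and preserves order.
\end{proof}

\section{Conclusion}

Both phase diagrams follow from three features of the recursion. It is built from two solvable pairs, its positive fixed points lie on an increasing curve, and it preserves order. No variational description is needed, which is why one proof serves for both algorithms. As in \cite{TMZK}, the informative fixed point is not claimed to be unique.

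\appendix

\section{Linear stability of the informative fixed point}\label{app:linear}

This appendix is not needed for the proofs above. It shows how far ``stable'' can be strengthened to ``linearly stable'' in Theorem~\ref{th:bayes}(iii).

\begin{proposition}
For every $\vect\theta\in\cR_t$, the Jacobian of $\vect F$ at the point $\vect q_t$ of Step~2 has spectral radius at most $1$. The inequality is strict for Lebesgue-almost every $\vect\theta\in\cR_t$. However, the parameters
\begin{equation}\label{eq:example}
\Delta_m=1,\qquad\Delta_t=\tfrac{2}{81},\qquad\alpha_2=\tfrac{125}{81},\qquad\alpha_3=\alpha_4=\tfrac{10}{81}
\end{equation}
lie in $\cR_t$, and for them no fixed point is linearly stable.
\end{proposition}

\begin{proof}
The Jacobian $\vect J$ at $\vect q_t$ is nonnegative. It is irreducible, since $J_{1k},J_{k1}>0$ for $k=2,3,4$. By the Perron--Frobenius theorem, its spectral radius $r$ is an eigenvalue with a positive left eigenvector $\vect w$. Differentiating \eqref{eq:key} at $s_*$ and pairing with $\vect w$ gives
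\[
(r-1)\,\langle\vect w,\vect\gamma'(s_*)\rangle=w_1h'(s_*).
\]
The scalar product is positive and $h'(s_*)\le0$. Hence $r\le1$, with equality exactly when $s_*$ is a multiple zero of $h$.

Put $A:=\alpha_2\gamma_2/\Delta_m$ and $B:=\alpha_3\alpha_4\gamma_3\gamma_4/\Delta_t>0$. On $(c,1)$,
\[
h=\frac{1-s}{1+A+B}\,H,\qquad H(s):=A(s)+B(s)-\frac{s}{1-s},
\]
so $h$ and $H$ have the same zeros with the same multiplicities. Multiply $(\alpha_3,\alpha_4,\Delta_t)$ by a common factor $\tau>0$. This preserves $\cR_t$, $c$, $\vect\gamma$ and $A$, and replaces $B$ by $\tau B$. A multiple zero then requires $\tau$ to be a critical value of the rational function $\big(\frac{s}{1-s}-A\big)/B$. That function has a pole at $1$, so it is nonconstant and has finitely many critical values. Each such ray of parameters thus contains finitely many exceptions, and Fubini's theorem gives the second claim.

For \eqref{eq:example} we have $c=\frac15<\frac{22}{103}=q_{m,1}$, so $\vect\theta\in\cR_t$. Here $\gamma_3=\gamma_4=1-\frac1{5s}$, and
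\[
H(s)=\frac{125\,s}{81(1+s)}+\frac{50}{81}\Big(1-\frac1{5s}\Big)^2-\frac{s}{1-s}
=\frac{2(1-4s)^3(1+2s)}{81\,s^2(1-s^2)}.
\]
The only positive fixed point is $\vect\gamma(\frac14)=(\frac14,\frac15,\frac15,\frac15)$. The zero is triple, so $r=1$ there. The other two fixed points are unstable by Theorem~\ref{th:bayes}.
\end{proof}

\end{document}
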